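# Each Attention Head Costs Eight Moments: Minimax Rates for Transformers with Heavy-Tailed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many moments must the input have for a softmax attention layer to be learnable at the fast rate $1/n$? For linear regression two suffice. We show that for a layer with $H$ heads and bounded weights the critical tail index is $8H-2$, in every fixed dimension and for every fixed sequence length $T\ge3$. We first prove a sharp extrapolation inequality: the difference of two such layers grows away from the unit ball at most like a polynomial of degree $4H-1$. We then determine the minimax excess risk, up to constants, over nondegenerate input laws with tail index $\beta>2$. Finally, for a fixed multivariate Student law with $\beta<8H-2$ degrees of freedom, we show that the minimax rate is $n^{-\frac{(\beta-2)(4H-1)}{\beta(4H-2)}}$ up to logarithms. The number of heads therefore enters the exponent.

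## 1 Introduction

Most norm-based generalization bounds for Transformers assume bounded tokens (Edelman et al., 2022; Trauger and Tewari, 2023; Truong, 2024). Li et al. (2026) use offset Rademacher complexity to seek excess risk of order $1/n$, and also consider inputs with $\mathbb P(\|X\|_F>x)\le Cx^{-\beta}$. For these inputs, truncation and a robust loss lead them to state the rate $n^{-(\beta-2)/(\beta-1)}$. The number of heads affects only their constants, and they give no lower bound.

This raises a question. *When do heavy tails really prevent attention from attaining the rate $1/n$, and does the answer depend on the architecture?*

A layer with bounded weights has finitely many parameters, and its output grows at most linearly in the input. One might therefore expect it to behave like linear regression. It does not, because heads can cancel. Two layers can agree to high order on typical inputs and separate rapidly on large ones, which are too rare to be sampled but large enough to dominate the risk.

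We answer the question for well-specified regression with Gaussian noise.

- We show that the exact degree of growth of the difference of two $H$-head layers is $4H-1$. The constant in the upper bound is independent of dimension and sequence length (Theorem 4.1).
- We find the minimax rate, up to constants, under a tail bound of any index $\beta>2$. It equals $1/n$ exactly when $\beta>8H-2$ (Theorem 5.2).
- We find the minimax exponent for a fixed Student input law, under squared, Huber and absolute loss (Theorem 5.4).

One estimator, which does not use $\beta$, attains all the upper bounds.

## 2 Related Work

The closest work is the heavy-tailed analysis of Li et al. (2026). Dooley et al. (2026) bound the VC dimension of softmax Transformers on arbitrary real inputs. Such bounds control bounded losses, but do not determine the risk of an unbounded predictor. Zucker, Lu and Seroussi (2026) give minimax bounds for multi-head interactions with unknown Hölder activations, for bounded tokens and without softmax normalization. To our knowledge, neither a head-dependent moment threshold nor matching heavy-tailed rates for softmax attention were known.

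Several of our tools come from finite mixtures. There, two $k$-component models can be made close by matching moments, and are distinguished by their first $2k-1$ moments (Heinrich and Kahn, 2018; Wu and Yang, 2020). Doss et al. (2023) develop this idea with moment tensors. We combine it with Kergin interpolation (Kergin, 1980; Micchelli, 1980). Our empirical-process steps are standard offset and small-ball arguments (Liang, Rakhlin and Sridharan, 2015; Mendelson, 2015). The main new technical step is Proposition 5.6, which compares attention across input scales uniformly over soft and saturated heads.

## 3 Preliminaries

### 3.1 Multi-Head Attention

An input $X\in\mathbb R^{T\times d}$ has rows $x_1,\dots,x_T$, where $x_1$ is the [CLS] token. Throughout, $T\ge3$ and $d\ge1$. Write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|X\|=\max_t|x_t|$. Let $\nu$ be the uniform law on $\mathbb B^T$, and put
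$$\Lambda_X(a)=\log\sum_t e^{\langle a,x_t\rangle}.$$
Then $\nabla\Lambda_X(a)$ is the softmax average of the tokens with logits $\langle a,x_t\rangle$. For $B>0$, the hypothesis class is
$$\mathcal F_H=\Big\{X\mapsto\sum_{h=1}^H\big\langle v_h,\nabla\Lambda_X(A_h^\top x_1)\big\rangle:\ \|A_h\|_{2\to2}\le B,\ |v_h|\le B\Big\}.$$
This is the single-layer multi-head model of Li et al. (2026) with identity activation, where $A_h=W_{h,QK}$ and $v_h=W_{h,v}W_{h,c}w$.

Set $N=2H$. Let $\mathcal G$ consist of all sums of $N$ heads with $\|A_h\|_{2\to2}\le B$ and unrestricted $v_h$. It contains $\mathcal F_H-\mathcal F_H$. Define $\|g\|_\circ=\sup_{\|X\|\le1}|g(X)|$.

### 3.2 Excess Risk and the Estimator

We observe $n$ independent pairs
$$Y_i=f^\star(X_i)+\xi_i,\qquad X_i\sim P,\qquad f^\star\in\mathcal F_H,$$
where $\xi_i\sim\mathcal N(0,1)$ is independent of $X_i$. For $p\in\{1,2\}$, define
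$$\mathcal E_p(f)=\mathbb E_{X\sim P}\min\{|f-f^\star|^2,|f-f^\star|^p\},\qquad
\mathfrak M_{n,p}(\mathcal P)=\inf_{\tilde f}\sup_{P\in\mathcal P,\ f^\star\in\mathcal F_H}\mathbb E\,\mathcal E_p(\tilde f).$$
The infimum includes improper estimators. Here $\mathcal E_2$ is the excess squared risk. The excess Huber and absolute risks are within constant factors of $\mathcal E_1$, since their conditional versions are quadratic near zero and linear at infinity.

Our estimator is weighted least squares:
$$\hat f_n\in\arg\min_{f\in\mathcal F_H}\sum_i\omega_i\,(Y_i-f(X_i))^2,\qquad
\omega_i=\begin{cases}1,&\|X_i\|\le1,\\ 1/\log n,&\|X_i\|>1.\end{cases}$$
The weights only serve to remove a logarithm. The same proofs apply to ordinary least squares with a loss of at most a factor $\log n$.

Rates refer to $n\to\infty$. Unless stated otherwise, the constants $c,C$ may depend on $H,d,T,B,\beta$ and the constants in the assumptions.

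## 4 Extrapolation Bounds for Multi-Head Attention

We first bound how far apart two layers can be at a large input when they are close on the unit ball.

**Theorem 4.1 (Sharp Extrapolation Bound).** There is a constant $C$, depending only on $H$ and $B$, such that every $g\in\mathcal G$ satisfies
$$|g(X)|\le C\,\|g\|_\circ\,\|X\|\,\big(1+|x_1|\,\|X\|\big)^{2H-1}\qquad\text{for all }X.\tag{1}$$
There is also $c>0$, depending on $H,B,d,T$, such that
$$\nu\big(|g|\ge\|g\|_\circ/2\big)\ge c\qquad\text{for all }g\in\mathcal G.\tag{2}$$
The degree in (1) is optimal. For every $R\ge1$ there are a nonzero $g\in\mathcal F_H-\mathcal F_H$ and an input with $\|X\|=R$ such that $|g(X)|\ge cR^{4H-1}\|g\|_\circ$.

The degree can be read as follows. The $2H$ heads of two layers can form a finite difference of order $2H-1$ in the query-key matrix. Each differentiation contributes one query and one key, and the value contributes one more power of the input. The theorem says that no arrangement of heads cancels further.

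**Corollary 4.2 (Prediction at Large Inputs).** Suppose $P\ge p_0\nu$ for some $p_0>0$, and $\mathbb E\|X\|^2<\infty$. At every test input with $\|X\|=R\ge1$,
$$\mathbb E\big(\hat f_n(X)-f^\star(X)\big)^2\le C\min\{R^{8H-2}/n,\ R^2\}.$$
For $P=\nu$, no estimator improves this by more than a constant, uniformly over $f^\star$ and such inputs.

## 5 Minimax Excess Risk under Heavy Tails

### 5.1 Rates under a Tail Bound

We add a nondegeneracy condition to the tail assumption of Li et al. (2026). Using $\|X\|_F$ in place of $\|X\|$ would only change constants.

**Assumption 5.1 (Nondegenerate Heavy-Tailed Inputs).** For fixed $\beta>2$, $K_0\ge1$ and $p_0\in(0,1/2]$,
$$P\ge p_0\nu,\qquad P(\|X\|>x)\le K_0x^{-\beta}\quad\text{for all }x\ge1.$$

**Theorem 5.2 (Worst-Case Heavy-Tailed Rate).** Let $\mathcal P_\beta$ be the set of laws satisfying Assumption 5.1, and let $D=4H-1$. Then
$$\mathfrak M_{n,2}(\mathcal P_\beta)\asymp
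\begin{cases}
n^{-(\beta-2)/\beta},&2<\beta\le 2D-2,\\
n^{-(\beta-2)/(2D-2)},&2D-2<\beta<2D,\\
(\log n)/n,&\beta=2D,\\
1/n,&\beta>2D.
\end{cases}$$
If the laws are also required to satisfy $|x_1|\le1$ almost surely, the same holds with $D=2H$. In every case $\hat f_n$ attains the rate.

Thus the critical index is $8H-2$, and bounding the [CLS] token lowers it to $4H$.

### 5.2 Rates under Student Inputs

The hardest law in Theorem 5.2 changes with $n$. The threshold persists for a single smooth law known to the learner, and below it the exponent depends on $H$ for every $\beta$.

**Assumption 5.3 (Student-Type Inputs).** For some $\beta>2$, the density of $P$ lies between two positive multiples of $(1+\|X\|)^{-Td-\beta}$.

Every nondegenerate multivariate Student law on $\mathbb R^{Td}$ with $\beta$ degrees of freedom satisfies this.

**Theorem 5.4 (Student Rate).** Under Assumption 5.3, for $p\in\{1,2\}$,
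$$c\,n^{-\kappa_p}\le\mathfrak M_{n,p}(\{P\})\le(\log n)^C\,n^{-\kappa_p},\qquad
\kappa_p=\min\Big\{1,\ \frac{\beta-p}{\beta}\cdot\frac{4H-1}{4H-2}\Big\}.$$
The upper bound is attained by $\hat f_n$. For $\beta>8H-2$ it improves to $C/n$.

For example, with seven degrees of freedom, the squared-loss exponents for one, two and three heads are $1$, $5/6$ and $11/14$. They decrease to $5/7$ as $H\to\infty$.

**Remark 5.5.** The lower bounds use rank-one matrices, so rank constraints cannot improve them. They also hold for ReLU heads with two hidden units, because $t=t_+-(-t)_+$. The lower bound of Theorem 5.4 holds, with the same proof, for independent Student tokens. Together with Theorem 5.2, this shows that their critical index for squared loss is also $8H-2$.

The upper bound rests on the following distributional version of Theorem 4.1. It needs no bound on the query-key weights.

**Proposition 5.6 (Comparison across Scales).** Let $U=(u_1,\dots,u_T)$, where $u_1=0$ and $u_2,\dots,u_T$ are independent and uniform on $\mathbb B$. For arbitrary $a_h,v_h\in\mathbb R^d$ and $b_0\in\mathbb R$, put
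$$\Gamma_\rho=b_0+\sum_{h=1}^N\langle v_h,\nabla\Lambda_U(\rho a_h)\rangle.$$
There is $C=C(N,d,T)$ such that, for all $\ell\ge C$, $\rho\ge1$ and positive $s\ge e^{-\ell}\sum_h|v_h|$,
$$\mathbb P\big(|\Gamma_\rho|>\ell^C\rho^{N-1}s\big)\le\ell^C\,\mathbb P\big(|\Gamma_1|>s\big).$$

## 6 Conclusion

Under heavy tails, the number of attention heads changes the exponent of the minimax rate. For squared loss, each additional head raises the critical tail index by eight.

Two questions remain open here. The first is whether the upper bounds extend to nonlinear value activations, misspecified models or unnormalized deep stacks. The second concerns growing architectures: our statistical constants, and the power of the logarithm in Theorem 5.4, depend on $H,d,T$ and have not been optimized.

## Impact Statement

This work is theoretical. It identifies a way in which attention models that fit typical data can be unreliable on rare large inputs.

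## A Proofs in Section 4

### A.1 Moments of a Sum of Heads

Let $K\subset\mathbb R^d$ be an origin-symmetric convex body and let $\alpha\ge2$. Consider heads $(a_h,v_h)_{h\le N}$ with $|\langle a_h,u\rangle|\le\alpha$ on $K$. A shorter list is padded by repeating a head with value vector zero. For any finite list $U$ of tokens, define
$$G_\rho(U)=\sum_h\langle v_h,\nabla\Lambda_U(\rho a_h)\rangle,\qquad G=G_1,$$
$$M_j(u)=\sum_h\langle v_h,u\rangle\langle a_h,u\rangle^j,\qquad \mu_j=\sup_K|M_j|,\qquad\mu=\max_{0\le j<N}\mu_j.$$
We call $\mu$ the *moment norm*. Constants in this subsection depend only on $N$. We use three facts.

**(F1)** Let $\mathbf M_j$ be the symmetric $(j+1)$-linear form with diagonal $M_j$. By polarization, $|\mathbf M_j|\le e^{j+1}\mu_j$ on $K^{j+1}$.

**(F2)** For every $a$, the symmetric tensor $\nabla^{j+1}\Lambda_U(a)$ is a linear combination of tensor products of $j+1$ tokens, with total absolute coefficient at most $2^jj!$. Indeed, $\nabla\Lambda_U$ is an expectation over one softmax draw. Differentiating an expectation over $j$ independent draws $t_1,\dots,t_j$ inserts the factor $\sum_{i\le j}u_{t_i}-ju_{t_{j+1}}$, with one new draw. This multiplies the coefficient bound by $2j$.

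**(F3)** On an origin-symmetric convex body, each homogeneous component of a polynomial $Q$ of degree at most $2N$ is bounded by $C\sup|Q|$. To see this, restrict $Q$ to lines through the origin.

**Lemma A.1.** If all tokens lie in $rK$, then for every $\rho\ge0$,
$$|G_\rho(U)|\le C\,r\,(1+\rho r\alpha)^{N-1}\mu.$$

*Proof.* We use the Newton form of Kergin interpolation (Micchelli, 1980). For smooth $\phi$ and $a\in\{a_1,\dots,a_N\}$, with repetitions allowed,
$$\phi(a)=\sum_{j<N}\int_{\Sigma_j}\nabla^j\phi\Big(\sum_{i\le j+1}\theta_ia_i\Big)[a-a_1,\dots,a-a_j]\,d\theta,$$
where $\Sigma_j$ is the standard $j$-simplex, of volume $1/j!$.

Apply this to $\phi=\nabla\Lambda_U$, and put $S_j=\int_{\Sigma_j}\nabla^{j+1}\Lambda_U(\sum_i\theta_ia_i)\,d\theta$. Pair with $v_h$ at $a=a_h$, sum over $h$, and expand. Since $S_j$ is symmetric,
$$G(U)=\sum_{j<N}\ \sum_{I\subset\{1,\dots,j\}}(-1)^{|I|}\Big\langle S_j,\ \mathbf M_{j-|I|}\otimes\bigotimes_{i\in I}a_i\Big\rangle.\tag{3}$$
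After replacing each $a_h$ by $\rho a_h$, facts (F1) and (F2) bound each term by $Cr^{j+1}\rho^j\alpha^j\mu$. ∎

**Taylor expansion.** Fix $u\in K$. The sequence $\alpha^{-j}M_j(u)$ satisfies the linear recurrence with characteristic polynomial $\prod_h(y-\langle a_h,u\rangle/\alpha)$. Its coefficients have absolute sum at most $2^N$. Hence $\mu_j\le(2^N\alpha)^j\mu$ for all $j$.

Let $P_j(U)=\langle\nabla^{j+1}\Lambda_U(0),\mathbf M_j\rangle/j!$, a homogeneous polynomial of degree $j+1$ in $U$. Suppose all tokens lie in $\eta K$, with $\eta\le c/\alpha$. By (F2), the Taylor series of each head converges to it, so $G=\sum_jP_j$. Also $|P_j|\le e\eta(C\alpha\eta)^j\mu$. Therefore
$$\Big|G-\sum_{j<q}P_j\Big|\le C\alpha^q\eta^{q+1}\mu\qquad(q\le2N).\tag{4}$$

**Nonvanishing coefficients.** Suppose that $i$ of $k$ tokens equal $u$ and the others vanish. Put $z=i/(k-i)$ and $\varphi_z(y)=ze^y/(1+ze^y)$. Then $G=\sum_h\langle v_h,u\rangle\varphi_z(\langle a_h,u\rangle)$, so
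$$P_j(U)=\varphi_z^{(j)}(0)\,M_j(u)/j!.\tag{5}$$
We have $\varphi_z^{(j)}(0)=zE_j(z)/(1+z)^{j+1}$, where $E_0=E_1=1$ and
$$E_{j+1}=(1+z)(E_j+zE_j')-(j+1)zE_j.$$
For $j\ge1$, induction shows that $E_j$ is an integer polynomial of degree $j-1$ with leading coefficient $\pm1$. Its rational roots are therefore integers, and
$$\varphi_z^{(j)}(0)\ne0\qquad\text{for all }j\ge0\text{ and all rational }z\in(0,1).\tag{6}$$
For $z=1$ we have $\varphi_1(y)=\frac12+\frac12\tanh(y/2)$, whose odd derivatives at zero are all nonzero.

### A.2 Two Layers That Nearly Cancel

Put $m=2H-1$. For $0\le h\le m$, take
$$A_h=h\delta\,e_1e_1^\top,\qquad v_h=2^{-m}B\tbinom mh e_1.$$
Let $f^+$ use the odd indices and $f^-$ the even ones. Both belong to $\mathcal F_H$ when $0<\delta\le B/m$. Their difference $g_\delta=f^+-f^-$ is an $m$-th finite difference. With $y=Xe_1\in\mathbb R^T$,
$$g_\delta(X)=2^{-m}B\,(\delta y_1)^m\int_{[0,1]^m}\Lambda_y^{(m+1)}\Big(\delta y_1\sum_i\theta_i\Big)d\theta.$$
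By (F2) and direct scaling,
$$|g_\delta(X)|\le C\delta^m\|X\|^{2m+1},\qquad g_\delta(rX)=r\,g_{\delta r^2}(X).\tag{7}$$

We use two families of inputs, both zero outside the first column.

- $X^{(2)}(r)$ has first column $(r,0,\dots,0)$, for $r\ge1$. Here $\Lambda_y'(a)=r\varphi_z(ar)$.
- $X^{(1)}(r)$ has first column $(1,r,1,\dots,1)$, for $r\ge2$. Here $\Lambda_y'(a)=1+(r-1)\varphi_z(a(r-1))$.

In both cases $z=1/(T-1)$. By (6) and continuity, there is $c_1\in(0,B/m]$ such that, for $\gamma\in\{1,2\}$,
$$|g_\delta(X^{(\gamma)}(r))|\ge c\,\delta^mr^{\gamma m+1}\qquad\text{whenever }\delta r^\gamma\le c_1.\tag{8}$$

### A.3 Proof of Theorem 4.1

Take $K=\mathbb B$ and $\alpha=\max(2,B)$. For $q\in\mathbb B$, let $\mu(q)$ be the moment norm of the heads $(A_h^\top q,v_h)$, and put $\bar\mu=\sup_{q\in\mathbb B}\mu(q)$. Write $x_1=\rho q$ with $|q|=1$. Lemma A.1 with $r=\|X\|$ gives (1) with $\bar\mu$ in place of $\|g\|_\circ$. We now show $\bar\mu\le C\|g\|_\circ$.

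Fix $|q|\le1/2$ and $|u|\le\eta\le1/2$. Let the last $\lfloor T/3\rfloor$ tokens equal $q+u$ and the others equal $q$. By (4) and (5), $g(X)$ differs by at most $C\eta^{N+1}\mu(q)$ from
$$Q(u)=\Big\langle\sum_hv_h,q\Big\rangle+\sum_{j<N}\frac{\varphi_z^{(j)}(0)}{j!}M_j(u),\qquad z=\frac{\lfloor T/3\rfloor}{T-\lfloor T/3\rfloor}.$$
These values of $z$, together with their limit $1/2$, form a compact set of rationals in $(0,1)$. By (6), the coefficients are bounded away from zero uniformly in $T$.

Fact (F3) gives $\sup_{|u|\le\eta}|Q|\ge c\eta^N\mu(q)$. Taking $\eta=\eta(H,B)$ small yields $\mu(q)\le C\|g\|_\circ$. Since $\mu(2q)\le2^{N-1}\mu(q)$, inequality (1) follows.

For (2), use (3) with $U=X$ and $a_i=A_i^\top x_1$. The entries of each $\mathbf M_j$ are polynomials in $x_1$ of degree less than $N$, bounded by $C\bar\mu$ on $\mathbb B$. Their gradients are therefore also bounded by $C\bar\mu$. The other factors and their first derivatives are bounded on $\mathbb B^T$, uniformly in the $A_h$. So $g$ is $C\|g\|_\circ$-Lipschitz on $\mathbb B^T$. Shrinking $\mathbb B^T$ by a fixed factor about a maximizer of $|g|$ proves (2).

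Optimality follows from (7) and (8) with $\gamma=2$ and $\delta=c_1R^{-2}$. ∎

### A.4 The Estimator and the Proof of Corollary 4.2

We use two standard results.

- A family of sets defined by a fixed first-order formula over $(\mathbb R,+,\times,<,\exp)$ has finite VC dimension (Wilkie, 1996; Laskowski, 1992). Every class to which we apply this is contained in such a family, so its VC dimension or pseudo-dimension is bounded in terms of $H,d,T$.
- A class of bounded pseudo-dimension with envelope $F$ has, for every probability measure $Q$ and $\varepsilon\in(0,1]$, an $L_2(Q)$-cover of radius $\varepsilon\|F\|_{L_2(Q)}$ and size $(C/\varepsilon)^C$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Write $P_n$ for the empirical measure and $\hat g=\hat f_n-f^\star$.

**Lemma A.2.** If $P\ge p_0\nu$ and $\mathbb E\|X\|^2\le C$, then
$$\mathbb E\,P_n\hat g^2\le C(\log n)/n,\qquad\mathbb E\|\hat g\|_\circ^2\le C/n.$$

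*Proof.* Split the sample into "in" and "out" according to whether $\|X_i\|\le1$. For either part $S$, set
$$Z_S=\sup_{g\in\mathcal F_H-f^\star}\ \sum_{i\in S}\big(4\xi_ig(X_i)-g(X_i)^2\big)\ge0.$$
Optimality of $\hat f_n$ gives $\sum_i\omega_i\hat g(X_i)^2\le2\sum_i\omega_i\xi_i\hat g(X_i)$. Hence
$$\sum_i\omega_i\hat g(X_i)^2\le Z_{\rm in}+Z_{\rm out}/\log n.\tag{9}$$

Condition on the inputs. The vectors $(g(X_i))_{i\in S}$ have a Euclidean $n^{-1/2}$-net of size $\mathsf N\le(Cn(1+\sum_i\|X_i\|^2))^C$. If $g'$ is the net point for $g$, then
$$4\langle\xi,g\rangle-|g|^2\le\big(4\langle\xi,g'\rangle-|g'|^2/2\big)+4|\xi|/\sqrt n+1.$$
The exponential of $1/16$ times the bracket has mean one. The expected maximum of the bracket is thus at most $16\log\mathsf N$. Jensen's inequality gives $\mathbb E[Z_S\mid X_1,\dots,X_n]\le C\log(n+\sum_{i\in S}\|X_i\|^2)$ when the net is built on $S$ alone, and so $\mathbb EZ_S\le C\log n$.

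By (2), the sets $\{X\in\mathbb B^T:|g(X)|\ge\|g\|_\circ/2\}$ have $P$-probability at least $c$, and they form a VC class. By the VC inequality there is an event $\mathcal A$, depending only on the inputs and of probability at least $1-Ce^{-cn}$, on which
$$\sum_{i\in{\rm in}}g(X_i)^2\ge cn\|g\|_\circ^2\qquad\text{for all }g\in\mathcal G.$$
Let $W=\sup_{g\in\mathcal G,\ \|g\|_\circ\le1}\sum_{i\in\rm in}\xi_ig(X_i)$. Dudley's bound and Gaussian concentration give $\mathbb EW^2\le Cn$. On $\mathcal A$,
$$Z_{\rm in}\le\sup_{t\ge0}(4tW-cnt^2)\le CW^2/n.$$
Off $\mathcal A$, the conditional mean of $Z_{\rm in}$ is at most $C\log n$. Thus $\mathbb EZ_{\rm in}\le C$, and the right side of (9) has bounded expectation.

The first claim follows from $\omega_i\ge1/\log n$. The second follows from the defining inequality of $\mathcal A$ and the bound $\|\hat g\|_\circ\le2HB$ off $\mathcal A$. ∎

All our lower bounds use Le Cam's two-point argument. If two sample laws have total variation distance at most $3/4$, every estimator has risk at least a constant times the loss between the two regression functions, under one of them. This applies to $\psi(u)=\min(u^2,|u|^p)$ because $\psi(a)+\psi(b)\ge\psi(a-b)/4$.

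*Proof of Corollary 4.2.* The upper bound follows from (1), Lemma A.2 and $|\hat g(X)|\le2HB\|X\|$. For the lower bound take $\delta=c\min(n^{-1/(2m)},R^{-2})$, with $c$ small. By (7), the Kullback–Leibler divergence between the sample laws for $f^+$ and $f^-$ is at most $Cn\delta^{2m}$, which is small. Now apply (8) at $X^{(2)}(R)$. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.2

Let $\gamma=2$ in the general case and $\gamma=1$ when $|x_1|\le1$. Thus $D=\gamma m+1$.

**Lemma B.1.** Let a class of $[0,1]$-valued functions have bounded pseudo-dimension, and suppose that all its members vanish outside a set of probability $\pi$. Then
$$\mathbb E\sup_\phi\,(P\phi-3P_n\phi)\le C\log(1+n\pi)/n.$$

*Proof.* Write $P-3P_n=2(P-P_n)-(P+P_n)$. Symmetrization bounds the left side by
$$\frac2n\,\mathbb E\sup_\phi\sum_i(2\epsilon_i-1)\phi(X_i),$$
where the $\epsilon_i$ are Rademacher signs. Suppose $k$ sample points lie in the set. If $k=0$, the supremum vanishes. Otherwise the value vectors have an $\ell_1$-net of radius one and size $(Ck)^C$. For $y\in[0,1]$,
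$$\mathbb Ee^{(2\epsilon-1)y/2}\le e^{(y^2-y)/2}\le1.$$
The conditional expected supremum is therefore at most $C\log(1+k)$. Conclude by Jensen's inequality. ∎

**Upper bounds.** Put $R=\max(1,\|X\|)$. By (1), $|\hat g|\le C\min(\|\hat g\|_\circ R^D,R)$. Lemma A.2 gives
$$\mathbb E\,\mathcal E_2(\hat f_n)\le C\sum_{j\ge0}2^{-j\beta}\min\{4^{jD}/n,\ 4^j\}.$$
The two terms in the minimum cross at $2^j=n^{1/(2D-2)}$. The sum is $O(1/n)$ for $\beta>2D$, $O((\log n)/n)$ for $\beta=2D$, and $O(n^{-(\beta-2)/(2D-2)})$ for $\beta<2D$.

Alternatively, apply Lemma B.1 to $c\,4^{-j}g^2\mathbf 1\{2^j\le R<2^{j+1}\}$ and sum over $j$. This gives
$$\mathbb E\,\mathcal E_2(\hat f_n)\le3\,\mathbb EP_n\hat g^2+\frac Cn\sum_{j\ge0}4^j\log(1+K_0n2^{-j\beta})\le Cn^{-(\beta-2)/\beta}.$$

**Lower bounds.** Put $r_n=n^{1/\beta}$. Let $\mathsf R$ satisfy $\mathbb P(\mathsf R>r)=(r/r_n)^{-\beta}$ for $r\ge r_n$, and take
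$$P=\Big(1-\frac1{2n}\Big)\nu+\frac1{2n}\,\mathrm{Law}\big(X^{(\gamma)}(\mathsf R)\big).$$
This law satisfies Assumption 5.1, and it has $|x_1|\le1$ when $\gamma=1$. With $c$ small, set
$$\delta=c\min\{n^{-1/(2m)},r_n^{-\gamma}\},\qquad r_*=(c_1/\delta)^{1/\gamma}.$$
Then $r_*\ge2r_n$ and $r_*\asymp n^{1/\min(\beta,\,2D-2)}$.

With probability at least $1/2$, all inputs come from $\nu$. Given this event, the divergence between the sample laws for $f^\pm$ is at most $Cn\delta^{2m}$. Their unconditional total variation distance is thus at most $3/4$.

By (8) at $X^{(2)}(1)$ and by (2), we have $\nu g_\delta^2\ge c\delta^{2m}$. Applying (8) to the other component of $P$ gives
$$\mathfrak M_{n,2}\ge c\,Pg_\delta^2\ge c\,\delta^{2m}\Big(1+\int_{r_n}^{r_*}r^{2D-\beta-1}dr\Big).$$
For $\beta<2D$, this is at least $cr_*^{2-\beta}$, since $\delta^{2m}\asymp r_*^{2-2D}$. For $\beta\ge2D$, we have $\delta^{2m}\asymp1/n$. At $\beta=2D$ the integral is also of order $\log n$. ∎

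### B.2 A Small-Ball Lemma

We need the Remez inequality of Brudnyi and Ganzburg (1973). If $Q$ is a polynomial of degree at most $q$, $V\subset\mathbb R^k$ is a convex body, and $E\subset V$ has positive volume, then
$$\sup_V|Q|\le\big(4k\operatorname{vol}V/\operatorname{vol}E\big)^q\sup_E|Q|.\tag{10}$$

**Lemma B.2.** In the setting of Appendix A.1, suppose $\mu>0$. Let $U=(0,u_2,\dots,u_k)$ and let $L$ be an affine function of $U$. Assume one of the following:

1. $k=T$, and either $L$ is constant or $M_0=0$;
2. $k=2$, and some $u_*\in K$ satisfies $\langle a_h,u_*\rangle\ge1/\alpha$ for every $h$.

There are $C_1,C_2$, depending only on $N,d,T$, with the following property. If $u_2,\dots,u_k$ are independent and uniform on $\eta K$, where $\eta=\alpha^{-C_1}$, then
$$\mathbb P\big(|G+L|\le\alpha^{-C_2}\mu\big)\le\tfrac14T^{-N}.$$

*Proof.* We claim that some $j<2N$ satisfies
$$\sup_{K^{k-1}}|P_j|\ge\alpha^{-C}\mu,$$
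with $j\ge1$ unless $L$ is constant. In case 1 this follows from (5) and (6).

In case 2, let $K'=u_*/2+K/(4\alpha^2)\subset K$. For $u\in K'$, the numbers $b_h=\langle a_h,u\rangle$ lie in $[1/(4\alpha),\alpha]$. Fix $i<N$, and interpolate $y^{(i-1)/2}$ at the nodes $b_h^2$. Newton's formula gives a polynomial $\sum_{l<N}r_ly^l$ with $|r_l|\le\alpha^C$, because divided differences are bounded by derivatives. Thus $b_h^i=\sum_lr_lb_h^{2l+1}$, and
$$|M_i(u)|\le\alpha^C\max_{l<N}\mu_{2l+1}\qquad(u\in K').$$
By (10), this extends to $K$ with a larger $C$. The claim now follows from (5), since the odd derivatives of $\varphi_1$ at zero do not vanish.

The selected $P_j$ is a homogeneous component of $Q=L+\sum_{i<2N}P_i$. By (F3) and (10),
$$|Q|>c\,\eta^{2N}\alpha^{-C}\mu$$
outside a set of probability at most $\frac14T^{-N}$. By (4), $|G+L-Q|\le C\alpha^{2N}\eta^{2N+1}\mu$. Choose $C_1$ so that this error is at most half the preceding lower bound, and then choose $C_2$. ∎

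### B.3 Proof of Proposition 5.6

Let $J$ be a large integer, to be fixed in Step 4. Until the last sentence of the proof, constants depend on $N,d,T$ but not on $J$. Since $\ell$ is large, constant factors can be absorbed into powers of any $\lambda\ge\ell$.

**Step 1: clustering the heads.** Add an auxiliary index $0$ with $a_0=0$, and put
$$K_h=\{u\in\mathbb B:|\langle a_h,u\rangle|\le1\},\qquad\Delta_{hk}=\sup_{u\in K_k}|\langle a_h,u\rangle|.$$
By pigeonhole, for some $\lambda=\ell^{J^i}$ with $0\le i\le(N+1)^2$, no $\Delta_{hk}$ lies in $(\lambda,\lambda^J]$. Write $h\preceq k$ if $\Delta_{hk}\le\lambda$, or equivalently $K_k\subset\lambda K_h$. The gap makes this relation transitive.

Call a head *soft* if $|a_h|=\Delta_{h0}\le\lambda$. Otherwise it is *hard*, and $|a_h|>\lambda^J$. The soft heads are all equivalent, and lie strictly below every hard head. They form one cluster, with body $K_{\mathcal C}=\mathbb B$ and weight $w_{\mathcal C}=1$.

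In each equivalence class of hard heads, choose a representative vector $a$, with body $K$. Write $a_h=\theta_ha+r_h$ with $r_h\perp a$. Then
$$|r_h|\le\lambda,\qquad|\theta_h|\ge1/\lambda.\tag{11}$$
The first bound holds because unit vectors orthogonal to $a$ belong to $K$. For the second, let $t=\min(|a|,1/|\theta_h|)$. The vector $ta/|a|^2$ belongs to $K_h$, so $t\le\lambda<|a|$.

Split the class into at most two *opposite clusters* according to the sign of $\theta_h$, with centres $a$ and $-a$. Relative to its own centre, each head then has $\theta_h\ge1/\lambda$. Both clusters receive the body $K_{\mathcal C}=K$ and the weight $w_{\mathcal C}=1/|a|\asymp\operatorname{vol}K$.

If there are both soft and hard heads, append the head $(0,-\sum_{\rm soft}v_h)$ to the soft cluster. That cluster still has at most $N$ heads, and now has $M_0=0$. The appended head is linear in $U$ and independent of $\rho$. Thus
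$$\Gamma_\rho=L_0+\sum_{\mathcal C}G_\rho^{\mathcal C},$$
where $L_0$ is affine, and is constant if no head is hard. Each cluster is in the setting of Appendix A.1, with body $K_{\mathcal C}$ and $\alpha=\lambda$. Let $\mu_{\mathcal C}$ be its moment norm.

**Step 2: a cluster is piecewise linear away from ties.** We will repeatedly delete, from a head, tokens whose logits are at least $2\lambda$ below that of a retained token. Summed over the heads, this changes the output by at most
$$2Te^{-2\lambda}\sum_h|v_h|\le s.\tag{12}$$

For a hard cluster with centre $a$, let $t^*$ maximize $\langle a,u_t\rangle$, and define
$$S=\{t:\langle a,u_{t^*}-u_t\rangle\le\lambda^3\},\qquad E_{\mathcal C}=\{|S|\ge2\},\qquad L_{\mathcal C}=\sum_{h\in\mathcal C}\langle v_h,u_{t^*}\rangle.$$
For the soft cluster, let $L_{\mathcal C}=0$ and let $E_{\mathcal C}$ be the whole space. A union bound over pairs of tokens gives $\mathbb P(E_{\mathcal C})\le C\lambda^3w_{\mathcal C}$. We claim that for every $\rho\ge1$,
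$$|G^{\mathcal C}_\rho-L_{\mathcal C}|\le\lambda^C\rho^{N-1}\mu_{\mathcal C}\mathbf 1_{E_{\mathcal C}}+s.\tag{13}$$

For the soft cluster this is Lemma A.1. For a hard cluster, (11) shows that every $t\notin S$ satisfies
$$\langle a_h,u_{t^*}-u_t\rangle\ge\lambda^2-2\lambda\ge2\lambda.$$
Delete these tokens using (12). Subtracting $u_{t^*}$ from the remaining tokens subtracts $L_{\mathcal C}$ from the output and places the tokens in $\lambda^3K_{\mathcal C}$. The resulting output vanishes if $|S|=1$, and is bounded by Lemma A.1 otherwise. This proves (13).

**Step 3: reduction to one cluster.** There are at most $N$ clusters. Choose $s'=s\lambda^{Ji}$, with $0\le i\le N$, so that no $\mu_{\mathcal C}$ lies in $(s',\lambda^Js']$. Call a cluster *large* if $\mu_{\mathcal C}>\lambda^Js'$. Applying (13) at $\rho$ and at $1$ gives
$$\mathbb P\big(|\Gamma_\rho|>\lambda^C\rho^{N-1}s'\big)\le\mathbb P(|\Gamma_1|>s)+C\lambda^3\sum_{\mathcal C\text{ large}}w_{\mathcal C}.\tag{14}$$
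It remains to prove that every large cluster satisfies
$$\mathbb P(|\Gamma_1|>s)\ge\lambda^{-C}w_{\mathcal C}.\tag{15}$$
If $\mathcal C'\preceq\mathcal C$, comparing volumes gives $w_{\mathcal C}\le C\lambda^dw_{\mathcal C'}$. We may therefore assume that no large cluster lies strictly below $\mathcal C$.

**Step 4: isolating that cluster.** Take $\eta=\lambda^{-C_1}$ from Lemma B.2. Call a head *saturated* at $U$ if its largest logit exceeds all its others by at least $2\lambda$. We construct an event $\Omega$ with $\mathbb P(\Omega)\ge\lambda^{-C}w_{\mathcal C}$.

*Suppose $\mathcal C$ is soft.* Let $\Omega=\{u_t\in\eta\mathbb B\text{ for all }t\}$ and $G=G_1^{\mathcal C}$. Every other head has $|a_h|>\lambda^J$. Given $\Omega$, all of them are saturated except with probability at most $C\lambda^{1-J}/\eta$.

*Suppose $\mathcal C$ is hard, with centre $a$.* Let
$$\Omega=\{u_2\in\eta K_{\mathcal C},\quad\langle a,u_t\rangle\le-|a|/2\text{ for all }t\ge3\}.$$
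Given $\Omega$, the tokens remain independent, and those with $t\ge3$ have bounded densities. There are four kinds of heads.

- *Heads in $\mathcal C$.* By (11), tokens $t\ge3$ have logits at most $\lambda-|a|/(2\lambda)\le-2\lambda$, while token 1 has logit zero. Up to error $s$, the cluster equals its two-token version $G(0,u_2)$. Case 2 of Lemma B.2 applies, with $u_*=a/|a|^2$.
- *Clusters strictly below $\mathcal C$.* These are not large. By (13), each such cluster $\mathcal C'$ equals $L_{\mathcal C'}$ up to error $\lambda^Cs'$.
- *Heads in the opposite cluster.* Tokens 1 and 2 have logits at most $\lambda$, while the others have logits at least $3\lambda$. Since these heads are hard, they are saturated except with probability at most $C\lambda^{1-J}$.
- *Heads $h\not\preceq\mathcal C$.* These are hard and satisfy $\sup_{K_{\mathcal C}}|\langle a_h,\cdot\rangle|>\lambda^J$. By (10) in degree one, the logits of tokens 1 and 2 are within $2\lambda$ with probability at most $C\lambda^{1-J}/\eta$. For every other pair, the probability is at most $C\lambda^{1-J}$.

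By (12), each saturated head can be replaced by $\langle v_h,u_t\rangle$ for some $t$. Thus in both cases, for $J$ large, with conditional probability at least $3/4$,
$$|\Gamma_1-G-L|\le\lambda^Cs'$$
for some $L$ in a fixed list of at most $T^N$ affine functions of $U$. If no head is hard, the list contains only the constant $L_0$.

Apply Lemma B.2 to each member of the list, conditioning also on $u_3,\dots,u_T$ in the hard case. With conditional probability at least $3/4$, every member satisfies
$$|G+L|>\lambda^{-C_2}\mu_{\mathcal C}>\lambda^{J-C_2}s'.$$
Fix $J=J(N,d,T)$ sufficiently large. Then $\mathbb P(|\Gamma_1|>s\mid\Omega)\ge1/2$, which proves (15).

With $J$ fixed, both $\lambda$ and $s'/s$ are bounded by fixed powers of $\ell$, so (14) and (15) prove the proposition. ∎

### B.4 Proof of Theorem 5.4

Here $D=4H-1=2N-1$. Assumption 5.3 implies Assumption 5.1 for suitable constants. Since $\mathcal E_1\le\mathcal E_2$, the bound $C/n$ for $\beta>2D$ follows from Theorem 5.2.

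**Upper bound.** We first show that every $g\in\mathcal F_H-\mathcal F_H$ satisfies
$$P\min(g^2,|g|^p)\le(\log n)^C\zeta^{\kappa_p},\qquad\text{where }\zeta=P\min(1,g^2)+1/n.\tag{16}$$
We may assume $\zeta\le1$, since $Pg^2\le C$. We may also replace $P$ by any law with a comparable density.

Take $U$ as in Proposition 5.6, let $z_1$ be independent and uniform on $\mathbb B$, and put $z_t=z_1+u_t$. The matrix $Z$ with these rows is uniform on a symmetric convex body, whose norm we denote by $\|\cdot\|_*$. Let $R$ be independent of $Z$, with $\mathbb P(R>r)=r^{-\beta}$ for $r\ge1$. The density of $RZ$ at $X$ is proportional to
$$\int_{\max(1,\|X\|_*)}^\infty r^{-Td-\beta-1}dr\asymp(1+\|X\|)^{-Td-\beta}.$$
So we may take $X=RZ$.

Condition on $z_1$ and fix $r\in[1,n]$. With $a_h=r^2A_h^\top z_1$ and $b_0=\langle\sum_hv_h,z_1\rangle$, we have
$$g(\tau rZ)=\tau r\,\Gamma_{\tau^2}\qquad(\tau\ge1).$$
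For large $n$, Proposition 5.6 applies with $s=1/r$ and $\ell=2\log n$. Averaging over $z_1$ and writing $\mathsf L=\ell^C$ gives
$$\mathbb P\big(|g(\tau rZ)|>\mathsf L\tau^D\big)\le\mathsf L\,\mathbb P\big(|g(rZ)|>1\big).$$

Since $|g(RZ)|\le4HBR\le\mathsf LR$, the event $|g|>\mathsf L\tau^D$ requires $R>\tau$. Given $R>\tau$, the variable $R/\tau$ has the law of $R$. Integrating over $r$ therefore gives
$$P(|g|>\mathsf L\tau^D)\le\tau^{-\beta}\big(\mathsf L\,P(|g|>1)+n^{-\beta}\big)\le\mathsf L\,\tau^{-\beta}\zeta.$$
Combining this with $|g|\le\mathsf LR$, we obtain
$$P(|g|>\mathsf Ly)\le\mathsf L\min\{\zeta y^{-\beta/D},\ y^{-\beta}\}\qquad(y\ge1).$$
Hence
$$P\min(g^2,|g|^p)\le C\mathsf L^3\Big(\zeta+\int_1^\infty y^{p-1}\min\{\zeta y^{-\beta/D},y^{-\beta}\}\,dy\Big).$$
Split the integral at $y_*=\zeta^{-D/(\beta(D-1))}$. For $\beta<pD$, it is at most $Cy_*^{p-\beta}=C\zeta^{\kappa_p}$. For $\beta\ge pD$, it is at most $C\zeta\log n$, and $\kappa_p=1$. This proves (16).

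Lemmas A.2 and B.1 give $\mathbb E\,P\min(1,\hat g^2)\le C(\log n)/n$. Apply (16) to $\hat g$ and use Jensen's inequality, which is valid because $\kappa_p\le1$.

**Lower bound.** Take all $A_h=0$, and compare the zero function with $cn^{-1/2}T^{-1}\sum_t\langle e_1,x_t\rangle$. This gives the lower bound $c/n$ for every $\beta>2$, and settles the case $\beta\ge pD$.

Now let $\beta<pD$, so that $\beta<2D$. The squared Hellinger distance between single observations under $f^+$ and $f^-$ is
$$2P\big(1-e^{-g_\delta^2/8}\big)\le2P\min(1,g_\delta^2)\le C\delta^{m\beta/D},$$
by (7) and the tail bound. Choose $\delta^m=cn^{-D/\beta}$, with $c$ small. The two sample laws are then within total variation distance $1/2$.

By (8) and continuity, $|g_{c_1}|\ge c$ on a fixed bounded neighbourhood $\mathcal O$ of $X^{(2)}(1)$. Put
$$r_*=(c_1/\delta)^{1/2}\asymp n^{D/(\beta(D-1))}.$$
The scaling identity in (7) gives $|g_\delta|\ge cr_*$ on $r_*\mathcal O$, and this set has probability at least $cr_*^{-\beta}$. Le Cam's argument yields
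$$\mathfrak M_{n,p}(\{P\})\ge c\,r_*^{p-\beta}\asymp n^{-\kappa_p}.$$
This last argument uses only the tail bound and $P(r\mathcal O)\ge cr^{-\beta}$ for large $r$. Both also hold for independent Student tokens, as claimed in Remark 5.5. ∎
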